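# Efficiency analysis of weighting methods that are independent of irrelevant comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighting method assigns a weight vector to every pairwise comparison matrix with arbitrary positive entries. The method is efficient if this vector is always a Pareto optimal approximation of the matrix. It is independent of irrelevant comparisons if revising the comparison of two alternatives never changes the weight ratio of two others. All methods with both properties are determined for $n\ge5$ alternatives, without assuming symmetry, continuity, monotonicity or any invariance. They form four explicit families: the weighted geometric means of the columns, a smooth family that uses three columns, and two max–min families that use at most four columns. Hence, for $n\ge6$, such a method is either a weighted geometric mean or ignores some comparison completely. The same list is obtained for $n=4$ if each weight is computed from its own row. In both settings, it suffices to check efficiency on matrices that differ from a consistent one within a single triad.

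## 1 Introduction

A pairwise comparison matrix (PCM) is a positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. Its entry $a_{ij}$ records how many times alternative $i$ is preferred to alternative $j$. The matrix is *consistent* if $a_{ij}a_{jk}=a_{ik}$ for all $i,j,k$. A *weighting method* assigns to every PCM of size $n$ a positive vector $\mathbf w$, defined up to a scalar multiple, whose ratios $w_i/w_j$ should approximate the entries. The best known examples are the eigenvector method [18] and the row geometric mean.

**Definition 1.** A positive vector $\mathbf w$ is *efficient* for $\mathbf A$ if no positive vector $\mathbf w'$ satisfies
$$\left|a_{ij}-\frac{w_i'}{w_j'}\right|\le\left|a_{ij}-\frac{w_i}{w_j}\right|\qquad\text{for all }i,j$$
with at least one strict inequality. A method is *efficient* if it returns an efficient vector for every PCM.

**Theorem 1** (Blanquero, Carrizosa and Conde [5, Corollary 10]). *A vector $\mathbf w$ is efficient for $\mathbf A$ if and only if the digraph that has an arc $i\to j$ whenever $i\neq j$ and $w_i/w_j\ge a_{ij}$ is strongly connected.*

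A PCM is *simple perturbed* if it arises from a consistent one by changing one entry and its reciprocal. Ábele-Nagy and Bozóki [1] proved that the principal eigenvector of such a matrix is efficient. Their proof starts from the fact that the perturbation leaves the weight ratios of all other alternatives intact. They concluded that efficiency should join the axioms by which weighting methods are judged. Further perturbation patterns were treated in [2, 10, 13].

In this paper, both properties found in [1] are required at every matrix.

**Definition 2.** A method is *independent of irrelevant comparisons*, briefly *independent*, if changing $a_{kl}$ and $a_{lk}$ never changes $w_i/w_j$ for $i,j\notin\{k,l\}$. It is a *row method* if, up to a common factor, each $w_i$ is a function of the $i$th row. These functions may differ from row to row.

Every row method is independent. Independence is the cardinal form of an axiom of Csató [7, Axiom 3.5] and an analogue of Arrow's independence condition. The eigenvector method is neither independent [7] nor efficient [5]. Independence alone does not give efficiency either.

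**Example 1.** Up to renumbering, the following matrix belongs to the family of Bozóki [6]:
$$\mathbf A=\begin{pmatrix}1&2&1/2&1\\1/2&1&2&1\\2&1/2&1&1\\1&1&1&1\end{pmatrix}.$$
Its row sums give $\mathbf w=(9/2,9/2,9/2,4)^\top$. Node 4 has no outgoing arc, so $\mathbf w$ is inefficient.

The row geometric mean is efficient [5], and Furtado and Johnson [12] extended this to every weighted geometric mean of the columns. They studied convex combinations of columns in [14]. The characterizations of the geometric mean in [4, 8, 11] do not use efficiency. They assume invariance under powers, compatibility with entrywise geometric aggregation, or invariance under multiplication along a triad. Barzilai [3] claimed that the geometric mean is the only row method that is exact on consistent matrices, but this is false [9].

**Question 1.** Which independent methods are efficient?

The question is answered completely for $n\ge5$, and for row methods also for $n=4$ (Theorem 3). Besides the weighted geometric means there are unexpected solutions, such as
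$$w_i=\frac{a_{i1}a_{i2}+a_{i1}a_{i3}+a_{i2}a_{i3}}{a_{i1}+a_{i2}+a_{i3}}.\tag{1}$$
However, every solution other than a weighted geometric mean uses only the comparisons with at most four fixed alternatives, however large $n$ is.

## 2 Independent weighting methods

We use logarithms. Put $b_{ij}=\log a_{ij}$ and $u_i=\log w_i$, and define the *residuals* $\rho_{ij}=b_{ij}-u_i+u_j$. The matrices $b$ and $\rho$ are skew-symmetric. A single subscript on a matrix denotes a row. The unit vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. By Theorem 1, $\mathbf w$ is inefficient exactly when the alternatives split into nonempty sets $S,T$ with
$$\rho_{ij}>0\qquad\text{for all }i\in S,\ j\in T.\tag{2}$$

**Lemma 1.** *(a) If $n\ge5$, every independent method is a row method.*

*(b) A row method that is efficient on consistent matrices can be written as $u_i=F(b_i)$, with a single function $F:\mathbb R^n\to\mathbb R$ satisfying*
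$$F(x+c\mathbf 1)=F(x)+c\qquad(c\in\mathbb R).\tag{3}$$

*Proof.* (a) Fix any normalization of $u$. For a set $S$ of unordered pairs, let $b^S$ be $b$ with the entries outside $S$ replaced by zero. Put
$$u_i^S(b)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,u_i(b^{S'}).$$
Then $u_i=\sum_Su_i^S$ by Möbius inversion, and $u_i^S$ depends only on the entries in $S$.

If a pair in $S$ avoids both $i$ and $j$, independence makes the terms of $u_i^S-u_j^S$ cancel. Suppose only that one pair of $S$ avoids $i$ and one avoids $j$. Since $n\ge5$, some $k$ lies outside both pairs, so $u_i^S=u_k^S=u_j^S$. Hence there is a function $c^S$ with $u_i^S=c^S$ unless every pair of $S$ contains $i$. Thus $u_i-\sum_Sc^S$ depends only on row $i$.

(b) Let $u_i=\varphi_i(b_i)$. On the consistent matrix $b_{ij}=x_j-x_i$, efficiency forces $u_i-u_j=b_{ij}$. Therefore $F(x)=\varphi_i(x-x_i\mathbf 1)+x_i$ does not depend on $i$. This $F$ has the required properties. ∎

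In the original scale, $w_i=M(a_{i1},\dots,a_{in})$, where $M(X)=\exp F(\log X)$. The following four families will occur. We use the same type numbers for $M$ and $F$.

**Type I.** With $p_j\ge0$ and $\sum_jp_j=1$,
$$M(X)=X_1^{p_1}X_2^{p_2}\cdots X_n^{p_n}.$$

**Type II.** With $t>0$ and nonzero nonnegative vectors $\alpha,\beta\in\mathbb R^3$,
$$M(X)=\left(\frac{\alpha_1X_2^tX_3^t+\alpha_2X_1^tX_3^t+\alpha_3X_1^tX_2^t}{\beta_1X_1^t+\beta_2X_2^t+\beta_3X_3^t}\right)^{1/t},$$
where each of the three numbers $\sqrt{\alpha_j\beta_j}$ is at most the sum of the other two.

**Type III.** With $k,l\in\{3,4\}$ and $c_1,\dots,c_4\ge0$,
$$M(X)=\max\{g(X_1,X_2),\ \min(c_1X_1,c_3X_k),\ \min(c_2X_2,c_4X_l)\}\not\equiv0.$$
Here $g\ge0$ is nondecreasing and homogeneous of degree one, and $g\equiv0$ is allowed. For $j=1,2$ we require that
$$\text{if }g(X_1,X_2)<c_jX_j,\text{ then increasing }X_j\text{ leaves }g\text{ unchanged.}\tag{4}$$

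**Type IV.** With $c_1,\dots,c_4>0$,
$$M(X)=\min\{\max(c_1X_1,c_2X_2),\ \max(c_3X_3,c_4X_4)\}.$$

**Remark 1.** Formula (1) is of Type II. Type III contains every positive nondecreasing function of two columns that is homogeneous of degree one: take $c_1=c_2=0$. It also contains the median of three columns: take $g=\min$, $k=l=3$ and all $c_j=1$.

## 3 Efficiency of independent weighting methods

Lemmas 2–5 turn efficiency into a functional inequality and verify it for the four types. Lemmas 6–10 solve the inequality when at least three variables act at the same point. Lemma 11 handles the remaining case.

A function $F:\mathbb R^m\to\mathbb R$ is *topical* [15] if it is nondecreasing and satisfies (3). Such a function is 1-Lipschitz in the maximum norm. It is determined by either of the sets $\{F>0\}$ and $\{F<0\}$.

**Definition 3.** A topical function $F$ is *balanced on* an index set $T$ if
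$$\min_{i\in T}F(x+r_i)\le F(x)\le\max_{i\in T}F(x+r_i)$$
for every $x$ and every skew-symmetric matrix $r$ that vanishes outside $T\times T$. It is *balanced* if it is balanced on every three-element set.

A PCM is *triad perturbed* if it agrees with a consistent PCM outside one $3\times3$ principal submatrix. This includes the consistent and the simple perturbed matrices.

**Lemma 2.** *Let $u_i=F(b_i)$, where $F$ satisfies (3) and $n\ge3$.*

*(a) The method is efficient on all simple perturbed matrices if and only if $F$ is topical.*

*(b) If $n\ge4$ and the method is efficient on all triad perturbed matrices, then $F$ is balanced.*

*Proof.* For $b_{ij}=x_j-x_i+r_{ij}$ we have
$$u_i=F(x+r_i)-x_i,\qquad \rho_{ij}=r_{ij}-F(x+r_i)+F(x+r_j).\tag{5}$$

(a) After renumbering, a simple perturbation has $r_{12}=-r_{21}=\delta>0$ and no other nonzero entries. Put
$$\gamma_1=F(x+\delta e_2)-F(x),\qquad\gamma_2=F(x)-F(x-\delta e_1).$$
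For $j,k\ge3$,
$$\rho_{12}=\delta-\gamma_1-\gamma_2,\qquad\rho_{2j}=\gamma_2,\qquad\rho_{j1}=\gamma_1,\qquad\rho_{jk}=0.\tag{6}$$
Contract the nodes $3,\dots,n$ to one node. The resulting triangle is strongly connected exactly when no two of $\rho_{12},\rho_{2j},\rho_{j1}$ have strictly opposite signs. Their sum is $\delta$, so this means that all three are nonnegative.

The condition $\gamma_1\ge0$, for all $x$, $\delta$ and numberings, is monotonicity. Conversely, a topical $F$ has $\gamma_1,\gamma_2\ge0$. It also has $\gamma_1+\gamma_2\le\delta$, because $x+\delta e_2\le x-\delta e_1+\delta\mathbf 1$.

(b) If $r$ vanishes outside $T\times T$, then $\rho_{ki}=F(x+r_i)-F(x)$ for $k\notin T$ and $i\in T$. By (2), these numbers cannot all be positive or all be negative. ∎

Since $-u+\rho_i=b_i-u_i\mathbf 1$, we always have
$$F(-u+\rho_i)=0\qquad\text{for every }i.\tag{7}$$

**Lemma 3.** *If $F$ is balanced on every nonempty index set, then the method $u_i=F(b_i)$ is efficient.*

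*Proof.* Suppose that (2) holds, and let $\varepsilon>0$ be the smallest residual in it. Let $\rho^S$ be $\rho$ with the entries outside $S\times S$ replaced by zero. Write $\mathbf 1_S,\mathbf 1_T$ for the indicator vectors.

By (7) and monotonicity, $F(-u+\varepsilon\mathbf 1_T+\rho_i^S)\le0$ for all $i\in S$. Hence $F(-u+\varepsilon\mathbf 1_T)\le0$. In the same way, the rows in $T$ give $F(-u-\varepsilon\mathbf 1_S)\ge0$. The first argument exceeds the second by $\varepsilon\mathbf 1$, which contradicts (3). ∎

In three variables the inequality becomes an equation. If $G$ is balanced on $\mathbb R^3$ and $u_i=G(b_i)$, then (7) gives $G(-u)=0$ for every skew-symmetric $b$. Conversely, if a topical $G$ has this property, then (5) gives $G\big(x-(G(x+r_i))_{i}\big)=0$, and so $G$ is balanced. Every $3\times3$ PCM is consistent or simple perturbed in position $(1,2)$. Therefore *a topical $G$ on $\mathbb R^3$ is balanced if and only if, for all $x$ and $\delta$,*
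$$G\big(x_1-G(x+\delta e_2),\ x_2-G(x-\delta e_1),\ x_3-G(x)\big)=0.\tag{8}$$

For $t\ne0$, write $Y_j=e^{tx_j}$ and
$$N=\alpha_1Y_2Y_3+\alpha_2Y_1Y_3+\alpha_3Y_1Y_2,\qquad D=\beta_1Y_1+\beta_2Y_2+\beta_3Y_3.\tag{9}$$
If $e^{tG}=N/D$, then
$$\partial_1G=\frac{Y_1\big[(\alpha_3Y_2+\alpha_2Y_3)(\beta_2Y_2+\beta_3Y_3)-\alpha_1\beta_1Y_2Y_3\big]}{ND},\tag{10}$$
and symmetric formulas hold for $\partial_2G$ and $\partial_3G$. For $\alpha,\beta\ge0$, the bracket is nonnegative for all positive $Y_2,Y_3$ exactly when $\sqrt{\alpha_1\beta_1}\le\sqrt{\alpha_2\beta_2}+\sqrt{\alpha_3\beta_3}$. Thus the triangle inequalities in Type II express monotonicity.

**Lemma 4.** *Let $t\neq0$, $\alpha$ and $\beta$ be complex. Suppose that, near a point $y\in\mathbb R^3$, a real analytic function $G$ has positive partial derivatives and satisfies $e^{tG}=N/D$ with $D\ne0$. Extend $G$ along $\mathbf 1$ by (3). Then (8) holds for $x$ near $y$ and small $\delta$.*

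*Proof.* Let $\delta\ne0$, and let $d=-u$ be the outer argument in (8). With $z_j=e^{t\xi_j}-1$, expand
$$(N-D)(d+\xi)=c+\sum_jc_jz_j+\sum_{j<k}c_{jk}z_jz_k.$$
Here $\sum c_j=2N(d)-D(d)$ and $\sum c_{jk}=N(d)$, so $\sum c_j-\sum c_{jk}=c$.

By (6), $(\rho_{12},\rho_{23},\rho_{31})=\delta(p_3,p_1,p_2)+O(\delta^2)$, where $p=\nabla G(x)$. Hence $z_{ij}=e^{t\rho_{ij}}-1$ is nonzero for $i\ne j$. By (7), $N-D$ vanishes at $d+\rho_i$. For $\{i,j,k\}=\{1,2,3\}$ this reads
$$\frac{c}{z_{ij}z_{ik}}+\frac{c_j}{z_{ik}}+\frac{c_k}{z_{ij}}+c_{jk}=0.$$
Add these three equations and use $1/z_{ij}+1/z_{ji}=-1$. The result is
$$c\left(\sum_i\frac1{z_{ij}z_{ik}}-1\right)=0.$$
As $\delta\to0$, the sum is asymptotic to $-(t\delta)^{-2}\sum_{j<k}1/(p_jp_k)$, so $c=0$. Thus $e^{tG(d)}=1$. Since $G(d)$ is small, it is zero. ∎

Borrowing a term from Boolean complexity, call $C$ an *upper certificate* at $x$ if $F(y)\le F(x)$ whenever $y_j\le x_j$ for all $j\in C$. A *lower certificate* is defined with both inequalities reversed.

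**Lemma 5.** *The methods of Types I–IV are efficient.*

*Proof.* All four types are topical. We verify the hypothesis of Lemma 3.

For Type I, where the result is due to [12], we have
$$\sum_{i\in T}p_i\big(F(x+r_i)-F(x)\big)=p^\top rp=0.$$
This gives the balance inequalities unless $p$ vanishes on $T$. In that case all the differences are zero.

Next, let $C$ be an upper certificate at $x$ with $|C\cap T|\le2$. By skew-symmetry, some $i\in T$ has $r_{ij}\le0$ for all $j\in C$. Then $F(x+r_i)\le F(x)$. A lower certificate with $|C\cap T|\le2$ gives the other balance inequality.

For Type II, this settles every $T$ that does not contain $\{1,2,3\}$. It also settles the case in which $F$ depends on at most two variables. Otherwise $F$, being analytic, has three positive partial derivatives at some point. By Lemma 4 and analyticity, (8) holds everywhere. This settles the remaining sets $T$.

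For Types III and IV we exhibit certificates with at most two elements. In Type IV, the pair attaining the minimum is an upper certificate. One maximizing index from each pair forms a lower certificate.

In Type III, the pair in a maximal term is a lower certificate. Put $\mu=M(X)$. By (4), an upper certificate is

- $\{1,2\}$ if $c_1X_1\le\mu$ and $c_2X_2\le\mu$;
- $\{2,k\}$ if $c_1X_1>\mu\ge c_2X_2$;
- $\{1,l\}$ if $c_2X_2>\mu\ge c_1X_1$;
- $\{k,l\}$ if both numbers exceed $\mu$. ∎

We turn to the converse. For a positive vector $p$ and a triple $T$, written here as $\{1,2,3\}$, let $v$ be the skew-symmetric matrix with rows
$$v_1=(0,p_3,-p_2),\qquad v_2=(-p_3,0,p_1),\qquad v_3=(p_2,-p_1,0),$$
padded with zeros outside $T\times T$. Then $p\cdot v_i=0$ and $\sum_ip_iv_i=0$. As $T$ varies, the vectors $v_i$ span $p^\perp$.

**Lemma 6.** *Let $G$ be balanced on $\mathbb R^m$, $m\ge3$. Let $p>0$ with $\sum p_j=1$. If $G(x)-p\cdot x$ is bounded below or above, then it is constant.*

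*Proof.* The function $-G(-x)$ is also balanced. We may therefore assume that $E(x)=G(x)-p\cdot x$ has infimum $0$.

Fix $x$, a real $\tau$ and $\varepsilon>E(x)$. Let $s$ be skew-symmetric with $s_{21}=s_{31}=1/p_1$ and no other nonzero entries below the diagonal. Put $r=\tau v+\varepsilon s$. For $i=2,3$,
$$G(x+r_i)\ge p\cdot x+\varepsilon>G(x).$$
Balance gives $G(x+r_1)\le G(x)$. By the Lipschitz property, $E(x+\tau v_1)\le E(x)+\varepsilon/p_1$. Letting $\varepsilon$ decrease to $E(x)$, we obtain
$$E(x+\tau v_1)\le KE(x),\qquad K=1+1/\min_jp_j.$$
The same holds for every triple and each of its rows. The function $E$ is constant along $\mathbf 1$, and any two points are joined modulo $\mathbf 1$ by $m-1$ such steps. Hence $\sup E\le K^{m-1}\inf E=0$. ∎

Smoothness will be derived from a known regularity theorem. A continuous function $f$ is a *viscosity solution* of
$$\operatorname{tr}\big(Q(\nabla f)\nabla^2f\big)=0\tag{11}$$
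if, for every $C^2$ function $\varphi$, the expression $\operatorname{tr}(Q(\nabla\varphi)\nabla^2\varphi)$ is $\le0$ at the local minima of $f-\varphi$ and $\ge0$ at its local maxima.

**Theorem 2** (special case of Savin [19, Theorem 1.1]). *Let $Q$ be a smooth map from $\mathbb R^k$ to the positive semidefinite $k\times k$ matrices, with $Q(0)$ positive definite. There is $\varepsilon_0>0$ such that every viscosity solution of (11) in the unit ball with $|f|\le\varepsilon_0$ has Hölder continuous second derivatives in the ball of radius $1/2$.*

Such a solution is analytic near every point $x$ for which $Q$ is analytic and positive definite near $\nabla f(x)$ [17]. The passage below from a min–max inequality to a differential equation is in the spirit of Kohn and Serfaty [16].

Call an index $j$ *raising* at $x$ if $G(x+se_j)>G(x)$ for all $s>0$. Call it *lowering* if $G(x-se_j)<G(x)$ for all $s>0$.

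**Lemma 7.** *Let $G$ be balanced on $\mathbb R^m$, $m\ge3$.*

*(a) Let $\varphi$ be $C^2$, with gradient $p>0$ and Hessian $H$ at $x$. If $G-\varphi$ has a local minimum at $x$, then*
$$\mathcal L_T(p,H):=\sum_{i\in T}p_i\,v_i^\top Hv_i\le0$$
*for every triple $T$. At a local maximum the reverse inequality holds.*

*(b) If all $m$ indices are raising at some point, then $G$ is analytic with positive gradient on some nonempty open set.*

*Proof.* (a) Suppose that $c=\mathcal L_T/(2\sum_{i\in T}p_i)$ is positive at a local minimum. The vector $(c-\frac12v_i^\top Hv_i)_{i\in T}$ is orthogonal to $(p_i)_{i\in T}$. It therefore equals $sp$ for some skew-symmetric $s$ supported on $T\times T$. For $r=\tau v+\tau^2s$,
$$G(x+r_i)-G(x)\ge\varphi(x+r_i)-\varphi(x)=c\tau^2+o(\tau^2)\qquad(i\in T).$$
This contradicts balance. Local maxima are treated in the same way.

(b) Assume that the given point is $0$ and that $G(0)=0$. Put $\eta=\min_jG(e_j)>0$. Then $G(x)\ge\min_jx_j+\eta$ whenever $\max_jx_j-\min_jx_j\ge1$. Let
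$$\varphi(x)=-\frac1K\log\sum_je^{-Kx_j},\qquad K>\frac{\log m}\eta.$$
The function $G-\varphi$ is constant along $\mathbf 1$. It is smaller than $\eta$ at $0$, and at least $\eta$ when $\max_jx_j-\min_jx_j\ge1$. So it attains its minimum at some point $x^0$. The vector $p=\nabla\varphi(x^0)$ is positive and has sum $1$.

The functions $G_\varepsilon(x)=(G(x^0+\varepsilon x)-G(x^0))/\varepsilon$ are balanced and uniformly Lipschitz. Each of their subsequential limits as $\varepsilon\downarrow0$ is balanced, vanishes at $0$, and is at least $p\cdot x$. By Lemma 6, $G_\varepsilon\to p\cdot x$ locally uniformly.

Restrict $G_\varepsilon-p\cdot x$ to the hyperplane $x_m=0$. Extend test functions so that they are constant along $\mathbf 1$. By (a), summed over all triples, this restriction is a viscosity solution of an equation (11), with $Q$ independent of $\varepsilon$. Here we multiply $\sum_T\mathcal L_T$ by a smooth nonnegative cutoff that equals $1$ for gradients near $p$ and is supported on positive gradients.

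The matrix $Q(0)$ is positive definite, because the vectors $v_i$ span $\mathbb R^m$ modulo $\mathbf 1$. Also, $Q$ is polynomial near $0$. Theorem 2 applies for small $\varepsilon$, so $G$ is analytic near $x^0$, with $\nabla G(x^0)=p$. ∎

**Lemma 8.** *Let $G$ be balanced on $\mathbb R^3$ and analytic near $0$, with $G(0)=0$ and $p=\nabla G(0)>0$. Then one of the following holds near $0$.*

*(i) $e^{tG}=N/D$ as in (9), where $t$ is positive and $\alpha,\beta$ are real, or $t\neq0$ is purely imaginary and $\alpha,\beta$ are complex.*

*(ii) $G=N/D$, where now $N=p\cdot x+\sum_{j<k}q_{jk}x_jx_k$ and $D=1+\sum_{j<k}q_{jk}(x_j+x_k)$, with real $q_{jk}$ of sum zero.*

*Proof.* We construct a family of solutions of (8) and show that one of them has the same Taylor series as $G$.

*The family.* Take a real $\kappa$ and real $q_{12},q_{13},q_{23}$ of sum zero. Put $z_j=\tanh(\sqrt\kappa\,x_j)/\sqrt\kappa$, with $z_j=x_j$ if $\kappa=0$, and
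$$P(x)=p\cdot z+\sum_{j<k}q_{jk}z_jz_k-\kappa z_1z_2z_3.$$
The equation $P(x-G_{q,\kappa}(x)\mathbf 1)=0$ defines a real analytic function $G_{q,\kappa}$ near $0$. It satisfies (3), and it has value $0$ and gradient $p$ at $0$. For $\kappa=0$ it has the form (ii).

For $\kappa\ne0$, put $t=2\sqrt\kappa$, so that $z_j=(Y_j-1)/(\sqrt\kappa(Y_j+1))$. Then $P\prod_j(Y_j+1)$ is affine in each $Y_j$. Its constant term and its $Y_1Y_2Y_3$ term vanish, because $\sum p_j=1$ and $\sum q_{jk}=0$. So it equals $N-D$ as in (9). Differentiating along $\mathbf 1$ shows that $D(0)\neq0$. Thus $G_{q,\kappa}$ has the form (i).

By Lemma 4, $G_{q,\kappa}$ satisfies (8) near the origin when $\kappa\ne0$. Its Taylor coefficients are continuous in $\kappa$, so this also holds for $\kappa=0$.

*The difference of two solutions.* Take two analytic solutions of (3) and (8) with value $0$ and gradient $p$ at $0$. Let $E$ be the first nonzero homogeneous term of their difference, of degree $k\ge2$. It is constant along $\mathbf 1$. Comparing the terms of degree $k$ in (8) gives
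$$E(x-\delta v_3)=p_1E(x+\delta e_2)+p_2E(x-\delta e_1)+p_3E(x).$$
Modulo $\mathbf 1$ we have $v_3+e_2\equiv v_1$ and $v_3-e_1\equiv v_2$. Hence
$$E(y)=\sum_ip_iE(y+\delta v_i).$$
Regard $E$ as a polynomial on the plane $p^\perp$, and put $\pi_h(\xi)=\sum_ip_i\,\xi(v_i)^h$ for linear forms $\xi$ on this plane. The coefficients of $\delta^2$ and $\delta^3$ show that $\pi_2(\partial)E=\pi_3(\partial)E=0$.

The forms $\pi_2$ and $\pi_3$ have no common complex zero $\xi\neq0$. Indeed, at such a zero the numbers $c_i=\xi(v_i)$ satisfy $\sum_ip_ic_i^h=0$ for $h=1,2,3$. Group the equal nonzero values of $c_i$. Since $p>0$, the Vandermonde determinant forces all $c_i$ to vanish, so $\xi=0$.

As $\pi_2$ is positive definite, there is a complex coordinate $\zeta$ on $p^\perp$ in which $\pi_2(\partial)$ is the Laplacian. Thus $E=\operatorname{Re}(a\zeta^k)$. Since $\pi_2(\zeta)=0$, we have $\pi_3(\zeta)\ne0$, and
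$$0=\pi_3(\partial)E=k(k-1)(k-2)\operatorname{Re}\big(a\,\pi_3(\zeta)\,\zeta^{k-3}\big).$$
Consequently $k\le3$. Moreover, $E$ lies in a fixed two-dimensional space $V_2$ if $k=2$, and in a fixed one-dimensional space $V_3$ if $k=3$.

*Matching the parameters.* Comparison with the solution $p\cdot x$ shows that the quadratic terms of $G$ and of $G_{q,\kappa}$ lie in $V_2$. On $p^\perp$, the latter is $\sum q_{jk}x_jx_k$. Its values at $v_1,v_2,v_3$ determine $q$, so these terms fill $V_2$. Choose $q$ to match the quadratic term of $G$.

The cubic term of $G_{q,\kappa}-G_{q,0}$ on $p^\perp$ is
$$-\kappa\Big(\tfrac13\sum_jp_jx_j^3+x_1x_2x_3\Big).$$
The bracket is nonzero at one of the $v_i$ unless $p_1=p_2=p_3$. In that case it is nonzero at $(1,1,-2)$. So it spans $V_3$, and $\kappa$ can be chosen to match the cubic term of $G$. No first difference of degree four or more is possible. Hence $G=G_{q,\kappa}$ near $0$. ∎

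**Lemma 9.** *Let $G$ be balanced on $\mathbb R^3$, and analytic with positive gradient near some point. Then $G$ is affine or of Type II. Its gradient is positive on a dense set.*

*Proof.* Translate so that Lemma 8 applies. Let $E$ be the closed set on which $e^{tG}D=N$ in case (i), or $GD=N$ in case (ii). This set is invariant along $\mathbf 1$, so we regard it as a subset of the plane $\Pi=\mathbf 1^\perp$. Its interior $W$ is nonempty. We first show that $E=\Pi$.

*An exceptional set.* In case (i), $D$ does not divide $N$ as a polynomial in $Y$. Otherwise, since $N$ contains no squares, the quotient would omit a variable, contrary to $p>0$. In case (ii), either $q=0$ and $D=1$, or $D$ is nonconstant and does not divide $N$, because $N/D$ then has a nonzero quadratic term. In each case the common zeros of $N$ and $D$ form a closed discrete subset of $\Pi$.

Next consider the numerator of $\partial_1G$ in the local formula. It vanishes only for a closed discrete set of values of $x_2-x_3$. In case (i) this follows from (10). In case (ii), the nonzero polynomial $D\,\partial_1N-N\,\partial_1D$ is independent of $x_1$ and constant along $\mathbf 1$. The other two derivatives behave symmetrically.

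Let $Z$ consist of the common zeros of $N$ and $D$, together with the points where two of these three numerators vanish. Then $Z$ is closed and discrete in $\Pi$.

*Continuation.* Suppose that $W$ has a boundary point outside $Z$. Take the largest open disc in $W$ around a sufficiently close point of $W$. It touches $\partial W$ at a point $y\notin Z$.

Since $y\in E\setminus Z$, we have $D(y)\ne0$. The local formula therefore has an analytic branch $\widetilde G$ near $y$ that agrees with $G$ on $E$. Shrink the disc, keeping $y$ on its boundary, so that $\widetilde G=G$ on it. By analytic continuation from the disc, $\widetilde G$ is real and satisfies (8) for $(x,\delta)$ near $(y,0)$, for every numbering of the variables. Its gradient $\tilde p$ at $y$ is nonnegative and has at most one zero coordinate.

The inner normal $\nu$ of the disc at $y$ has coordinate sum zero. Renumber so that $\nu_1<0<\nu_2$. Let $d(x)$ and $\tilde d(x)$ be the outer arguments in (8), formed with $G$ and with $\widetilde G$. For small $\delta>0$, the three points
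$$y+\delta e_2,\qquad y-\delta e_1,\qquad\tilde d(y)\equiv y+\delta(\tilde p_1e_2-\tilde p_2e_1)+O(\delta^2)$$
lie in the disc modulo $\mathbf 1$. The value of $x_1-x_2$ at the third point is close to, but different from, its value at $y$. Hence $\partial_3G>0$ there.

Fix such a $\delta$, and let $x$ be close to $y$. Then $d(x)$ and $\tilde d(x)$ have the same first two coordinates, and $G$ vanishes at both points. The function $G$ is nondecreasing, and $\partial_3G(\tilde d(x))>0$. So the third coordinates agree too, that is, $G(x)=\widetilde G(x)$. Thus $y\in W$, a contradiction.

Hence $\partial W\subseteq Z$. Since $\Pi\setminus Z$ is connected and dense, $E=\Pi$. In particular, every zero of $D$ belongs to the discrete set $Z$.

*The global solutions.* In case (ii), a nonconstant $D$ would vanish on a line of $\Pi$. So $q=0$ and $G$ is affine.

In case (i), suppose that $t$ is imaginary, and put $\omega=2\pi/|t|$. By periodicity of $N$ and $D$, the continuous function $G(x+\omega e_j)-G(x)$ takes values in $\omega\mathbb Z$. It is therefore constant, and it is positive at $x=0$. This gives $G(\omega\mathbf 1)\ge G(0)+3\omega$, contrary to (3).

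Thus $t>0$ and the coefficients are real. If $\beta$ had entries of both signs, $D$ would vanish on a curve in $\Pi$. After a common change of sign, $\beta\ge0$. Then $N>0$ everywhere, which forces $\alpha\ge0$. Monotonicity and (10) give the triangle inequalities.

Finally, the three partial derivatives are analytic, nonnegative and not identically zero. So they are simultaneously positive on a dense set. ∎

To pass between dimensions, let $F$ be balanced. Write its argument as $(y,z)$, where $y$ collects the coordinates in a set $T$. Fix $z$, and suppose that $U_z=\{y:F(y,z)>0\}$ is neither empty nor all of $\mathbb R^T$. The *$T$-slice* at $z$ is
$$G(y)=\sup\{c:\ y-c\mathbf 1\in U_z\}.$$
It is finite and topical, and $G(y)>c$ if and only if $F(y-c\mathbf 1,z)>0$. This equivalence shows that $G$ is balanced. Near a zero where $F$ is analytic with positive gradient, the slices through that zero have the same two properties, by the implicit function theorem.

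**Lemma 10.** *Let $G$ be balanced on $\mathbb R^m$, $m\ge4$, and analytic with positive gradient near some point. Then $G$ is affine.*

*Proof.* Assume that the point is $0$ and that $G(0)=0$. Consider a four-variable slice through $0$. At a point near $0$, let $p$ be its gradient and $H$ its Hessian. By (3), $\sum p_j=1$ and $H\mathbf 1=0$.

Put $h_j=H_{jj}/p_j$ and $h=\sum_jh_j$. For the triple $T$ that omits $l$, Lemma 7(a) gives
$$0=\frac{\mathcal L_T(p,H)}{\prod_{j\in T}p_j}=\Big(\sum_{j\in T}p_j\Big)\sum_{j\in T}h_j-\sum_{j,k\in T}H_{jk}=(1-p_l)(h-h_l)-p_lh_l.$$
So $h_l=(1-p_l)h$. Summing over the four indices gives $h=3h$, and hence every $H_{ll}$ vanishes. The slice is thus affine in each variable near $0$, and therefore a polynomial there.

It follows that every three-variable slice through $0$ is algebraic near $0$, and so are its derivatives along the coordinate axes. Such a slice cannot be of Type II. In Type II, the derivative along the line $se_1$ is a rational function of $e^{ts}$. Here it would lie in $(0,1)$ at $s=0$ and tend to an integer as $s\to\infty$. It would thus be nonconstant, and hence transcendental. By Lemma 9, every three-variable slice through $0$ is linear, with positive coefficients.

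Now suppose that the $T$-slice through $0$ is $p\cdot y$, where $p>0$ and $T\supseteq\{1,2,3\}$. Take $l\notin T$, set $x_l=s$, and keep the other coordinates outside $T$ at zero. The set of $y\in\mathbb R^T$ where $G>0$ either contains $\{p\cdot y>0\}$ or is contained in it. By Lemma 6 it equals $\{p\cdot y+\psi(s)>0\}$, with $\psi(s)\in[-\infty,\infty]$.

The $\{1,2,l\}$-slice through $0$ is linear with positive coefficients, so $\psi(s)=cs$ for some $c>0$. Thus the $(T\cup\{l\})$-slice is also linear with positive coefficients. Induction on $|T|$ completes the proof. ∎

**Lemma 11.** *Let $F$ be topical on $\mathbb R^n$, $n\ge4$. Suppose that every point has an upper and a lower certificate with at most two elements each. Then, after renumbering, $F$ is of Type III or IV.*

*Proof.* Let $L=\{F<0\}$. Let $L_j$ and $L_{jk}$ be its projections to one and to two coordinates. All these sets are open and closed under decreasing coordinates. The lower certificates show that $x\in L$ if and only if $(x_j,x_k)\in L_{jk}$ for all pairs.

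Define a graph with an edge $jk$ if $L_{jk}\ne L_j\times L_k$, and a loop at $j$ if $L_j\ne\mathbb R$. Then $L$ is cut out by the conditions attached to the edges and loops. Discard the vertices that have neither, since $F$ does not depend on them. If at most two vertices remain, $F$ is of Type III by Remark 1. Assume that at least three remain.

For an edge $jk$, put
$$\theta_{jk}=\sup\{s:\{s\}\times L_k\subseteq L_{jk}\}\in[-\infty,\sup L_j).$$
Let $x\in L$, and let $C$ be an upper certificate at $x$ with $|C|\le2$. The coordinates outside $C$ can be changed freely without leaving $L$. This gives the first of three facts.

(A) $C$ meets every edge and loop. It contains $k$ whenever $jk$ is an edge and $x_j>\theta_{jk}$.

(B) Every vertex $j$ has at most two neighbours, where a loop makes $j$ its own neighbour. If it has two, they meet every edge and loop. To see this, apply (A) with $x_j$ above all $\theta_{jk}$.

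(C) Let $12$ and $1k$ be distinct edges, and let $2$ have a neighbour $l\notin\{1,k\}$, possibly $l=2$. Then $\theta_{12}\le\theta_{1k}$. Otherwise choose $x\in L$ with $\theta_{1k}<x_1<\theta_{12}$ and with $x_2$ above all thresholds at $2$. By (A), $C$ would contain $k$, $1$ and $l$.

Call an edge $jk$ *curved* if some $x\in L$ has $x_j>\theta_{jk}$ and $x_k>\theta_{kj}$, and *straight* otherwise. For a straight edge, openness shows that its condition within $L_j\times L_k$ is
$$\min(x_j-\theta_{jk},\,x_k-\theta_{kj})<0.\tag{12}$$
Both thresholds are then finite, since $\theta_{jk}=-\infty$ would give $\sup L_k\le\theta_{kj}$.

We look for two vertices, to be named $1$ and $2$, that meet all edges and loops, such that every edge other than $12$ is straight and
$$\text{if }1k\text{ is an edge, }k\ne2,\ x\in L\text{ and }x_1>\theta_{1k},\text{ then }\mathbb R\times\{x_2\}\subseteq L_{12}.\tag{13}$$
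We also require (13) with $1$ and $2$ interchanged.

Given such vertices, (B) leaves at most two edges besides $12$, say $1k$ and $2l$. Let $g_{12}$ be the infimum of $F$ over the variables other than $x_1,x_2$. It is topical or identically $-\infty$, and $L_{12}=\{g_{12}<0\}$. Hence
$$F=\max\{g_{12},\ \min(x_1-\theta_{1k},x_k-\theta_{k1}),\ \min(x_2-\theta_{2l},x_l-\theta_{l2})\},$$
with the terms of missing edges omitted. Condition (13), applied to translates along $\mathbf 1$, is (4). So $F$ is of Type III.

*Suppose that some edge, say $12$, is curved.* Every $x\in L$ with $x_1>\theta_{12}$ and $x_2>\theta_{21}$ has $C=\{1,2\}$. So this pair meets all edges and loops, and such an $x$ has $x_1\le\theta_{1k}$ for any other edge $1k$. In particular, $\theta_{12}<\theta_{1k}$. The same holds at vertex $2$. A second curved edge would give an opposite inequality, so all other edges are straight.

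If $x\in L$ and $x_1>\theta_{1k}$, it follows that $x_2\le\theta_{21}$, with strict inequality by openness. Also $L_1=\mathbb R$ by (B). This proves (13).

*Suppose that all edges are straight.* The last argument still gives (13) whenever $12$ is an edge and $\theta_{12}\le\theta_{1k}$. By (A) and (B), only the following graphs are possible.

1. *Two disjoint edges, or an edge and a disjoint loop.* Choose one vertex from each component. Then $L_{12}=L_1\times L_2$, and (13) is immediate.
2. *A path on three vertices without loops.* Let $1$ be the middle vertex, and name the ends so that $\theta_{12}\le\theta_{1k}$.
3. *A path on three vertices with a loop at one end.* Let $1$ be the middle vertex and $2$ the looped end, and use (C).
4. *A path on four vertices.* Let $12$ be the middle edge, and use (C) twice.
5. *A triangle.* Choose an edge whose threshold is minimal at both of its ends. If there were none, we could assume $\theta_{12}<\theta_{13}$, $\theta_{23}<\theta_{21}$ and $\theta_{31}<\theta_{32}$. A point with each coordinate strictly between its two thresholds would lie in $L$ by (12). By (A), its certificate would contain all three vertices.
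6. *A cycle on four vertices.* By (C), the two thresholds at each vertex $j$ have a common value $\theta_j$. So $F$ is the maximum of $\min(x_j-\theta_j,x_k-\theta_k)$ over the four edges. By distributivity, this is Type IV.

In cases 1–5 the required vertices exist, and $F$ is of Type III. ∎

We can now state the main result.

**Theorem 3.** *Consider an independent weighting method with $n\ge5$, or a row method with $n\ge4$. The following are equivalent.*

*(a) The method is efficient.*

*(b) The method is efficient on every triad perturbed matrix.*

*(c) After renumbering the alternatives, the method is $w_i=M(a_{i1},\dots,a_{in})$, up to normalization, with $M$ of Type I, II, III or IV.*

*Proof.* Lemma 5 shows that (c) implies (a), and (a) clearly implies (b). Assume (b). By Lemmas 1 and 2, the method is given by a balanced function $F$.

Let $m$ be the largest number of indices that are all raising, or all lowering, at one point. We claim that every point $x$ has certificates of both kinds with at most $m$ elements.

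For $R>\max_jx_j$, choose a coordinatewise maximal element $y$ of the compact set
$$\{y:\ x\le y\le R\mathbf 1,\ F(y)=F(x)\}.$$
Every $j$ with $y_j<R$ is raising at $y$, so there are at most $m$ such indices. One and the same index set occurs for arbitrarily large $R$, and it is an upper certificate at $x$. Lower certificates are obtained symmetrically.

If $m\le2$, Lemma 11 gives (c). Suppose that $m\ge3$. The map $F(x)\mapsto-F(-x)$ exchanges raising and lowering indices. It preserves balance and Type I, and it exchanges $\alpha$ and $\beta$ in Type II. We may therefore assume that a set $T$ of $m$ indices is raising at a zero $(y^0,z)$ of $F$.

Let $G$ be the $T$-slice at $z$. All its indices are raising at $y^0$. By Lemmas 7, 9 and 10, $G$ is affine or of Type II, and its gradient is positive on a dense set. It remains to show that $F(y,z')=G(y)$ for all $y$ and $z'$.

Let $G(y)=0$ and $\nabla G(y)>0$. Then $F(y,z)=0$, and all indices in $T$ are raising at $(y,z)$. An upper certificate must contain every raising index, so by the claim $T$ itself is one. Thus $F(y,z')\le0$ for all $z'$. By density, continuity and (3),
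$$F(y,z')\le G(y)\qquad\text{for all }y,z'.$$

If $c<G(y)\le1$, then
$$F(y,z+\mathbf 1)-c\ge F(y-c\mathbf 1,z)>0.$$
Hence $F(y,z+\mathbf 1)=G(y)$ whenever $G(y)\le1$. Again let $G(y)=0$ and $\nabla G(y)>0$. All indices in $T$ are now lowering at $(y,z+\mathbf 1)$, so $T$ is a lower certificate there. As before, this gives $F(y,z')\ge G(y)$ everywhere.

Thus $F=G$. An additive constant in $F$ does not change the method, and (c) follows. ∎

**Corollary 1.** *Let $n\ge5$. If an efficient independent method is not a weighted geometric mean of the columns, then there are four fixed alternatives such that the weights depend only on the comparisons involving them. Four cannot be replaced by three.*

*Proof.* Types II–IV use at most four columns. In Type IV, every comparison involving one of the first four alternatives affects the weights of some matrix. Any set of three alternatives is avoided by one of these comparisons. ∎

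**Corollary 2.** *Let $n\ge6$. A method is efficient, independent and not constant in any single comparison if and only if it is a weighted geometric mean of the columns with at most one zero exponent.*

*Proof.* Types II–IV ignore $a_{56}$. Type I ignores $a_{ij}$ exactly when $p_i=p_j=0$. ∎

**Remark 2.** Theorem 3 fails for $n=3$. Every $3\times3$ PCM is consistent or simple perturbed, so by Lemma 2(a) every topical function gives an efficient method.

## 4 A numerical example

**Example 2.** The principal right eigenvector of
$$\mathbf A=\begin{pmatrix}1&1&1/5&1/5\\1&1&1/3&1/7\\5&3&1&1/4\\5&7&4&1\end{pmatrix}$$
is inefficient [1]. The Type II method (1) gives
$$\mathbf w=\left(\frac7{11},\ \frac57,\ \frac{23}9,\ \frac{83}{16}\right)^\top.$$
Here
$$\frac{w_1}{w_3}=\frac{63}{253}>\frac15,\qquad\frac{w_3}{w_4}=\frac{368}{747}>\frac14,\qquad\frac{w_4}{w_2}=\frac{581}{80}>7,\qquad\frac{w_2}{w_1}=\frac{55}{49}>1.$$
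The digraph contains the cycle $1\to3\to4\to2\to1$, so $\mathbf w$ is efficient.

The Type III method $w_i=\max\{\min(a_{i1},a_{i2}),\min(a_{i3},a_{i4})\}$ gives $(1,1,3,5)^\top$. This vector reproduces $a_{12}$, $a_{23}$ and $a_{14}$ exactly. Its digraph therefore contains a spanning tree with arcs in both directions, and it is efficient too.

## 5 Conclusions and open questions

On simple perturbed matrices, the eigenvector is efficient and leaves the ratios of the uninvolved alternatives unchanged. Required at every matrix of size $n\ge5$, these two properties admit exactly four families of methods. For $n\ge6$, only weighted geometric means remain once every comparison has to count. Continuity, invariance under powers and compatibility with geometric aggregation are then consequences, whereas earlier characterizations assumed some of them.

The proof also shows what each kind of perturbation tests. Simple perturbed matrices detect exactly the monotonicity of a row method that is exact on consistent matrices. Triad perturbed matrices already decide its efficiency.

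Two cases are not covered. For $n=4$, Lemma 1(a) breaks down, because two disjoint comparisons can involve all four alternatives. The efficient independent methods that are not row methods remain to be determined in that case, if there are any. Also, the proof uses arbitrarily large entries. It would be interesting to know which further methods appear when efficiency is required only on a bounded scale such as $[1/9,9]$.
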